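# Asymptotic sufficiency of the ranks for the Hurst coefficient

Claude

*Autonomous unpublished manuscript*

*Summary.* A fractional Brownian motion is sampled at $n+1$ equidistant times, and only the order of the sampled values is kept. For every Hurst coefficient $H\in(0,1)$, we prove that the Fisher information lost in this way is $n^H$ up to logarithmic factors, out of a total of order $n$. The ranks are asymptotically equivalent to the full sample with unknown scale, and the maximum rank likelihood estimator attains the Gaussian efficiency bound under any unknown increasing transformation of the data. For $H<1/2$, a rank version of the quadratic variation estimator has the same first-order Edgeworth expansion as the estimator computed from untransformed data.

*Keywords and phrases.* Hurst coefficient, fractional Brownian motion, rank likelihood, loss of information, Edgeworth expansion, log-concave measure.

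## 1 Introduction

Suppose that a fractional Brownian motion $B=(B_t)_{t\in[0,1]}$ with unknown Hurst coefficient $H\in(0,1)$ is seen through an unknown strictly increasing function $G$. The data are
$$Y_j=G(B_{j/n}),\qquad j=0,\dots,n. \tag{1.1}$$
No regularity is imposed on $G$. The model contains the fractional diffusions $dY=\sigma(Y)\,dB$ with $\sigma>0$, understood in the Doss–Sussmann sense, for which $G'=\sigma(G)$.

For $n=2m$, put
$$V_1=\sum_{j=1}^{m-1}(Y_{2j+2}-2Y_{2j}+Y_{2j-2})^2,\qquad V_2=\sum_{j=1}^{2m-1}(Y_{j+1}-2Y_j+Y_{j-1})^2 .$$
The standard estimator, due to Istas and Lang [11] and Benassi et al. [2], is
$$\widehat H^{(2)}_m=0\vee\Big(\frac12-\frac1{2\log2}\log\frac{V_2}{V_1}\Big)\wedge1. \tag{1.2}$$
When $G$ is linear, its law depends on $H$ alone. Mishura, Yamagishi and Yoshida [15] obtained its Edgeworth expansion in that case and used it to remove the median bias to second order. For a fractional diffusion with smooth coefficients and $H>1/2$, Yamagishi [19] obtained an expansion around a mixed normal law, which depends on the unknown coefficients. Efficiency for linear $G$ is treated by Dahlhaus [7] and Brouste and Fukasawa [5].

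We ask how much of the accuracy available for linear $G$ survives when nothing is known about $G$. The natural statistic is the vector $R=R_n$ of ranks of $Y_0,\dots,Y_n$, since its law is free of $G$ for every $n$.

Earlier ordinal estimators of $H$ count the order patterns of a few consecutive observations; see Bandt and Shiha [1] and Sinn and Keller [18]. Their asymptotic normality is known for $H<3/4$. The likelihood of the whole rank vector was proposed by Pettitt [17] for regression and by Hoff [8] for copulas. For independent observations, efficiency results for ranks are due to Bickel and Ritov [3], Klaassen and Wellner [12], and Hoff, Niu and Wellner [10]. Hoff and Basu [9] express the loss of information in regression through the conditional covariance of the latent Gaussian vector.

In the Gaussian copula models of [10, 12], normal scores recover the latent observations. This device is unavailable in (1.1), where the empirical distribution converges to a random occupation measure with a rough density. Heuristically, the path visits about $n^H$ cells of the width of one step, each about $n^{1-H}$ times. The slope of $G$ in each cell acts as a nuisance parameter, known only to relative accuracy $n^{-(1-H)/2}$. For $H>1/2$ this is worse than the rate $n^{-1/4}$ that plug-in arguments usually need.

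We prove that the loss of information is nevertheless $n^H$, up to logarithms, for all $H$. This yields asymptotic equivalence with the Gaussian experiment and an efficient, exactly distribution-free estimator. The relative loss $n^{H-1}$ is smaller than the Edgeworth term $n^{-1/2}$ when $H<1/2$, and in that range the expansion of [15] carries over to the ranks.

The proof studies the Gaussian vector conditioned on its ordering. Its covariance is bounded by integrating by parts in the gaps between order statistics, with a quadratic remainder controlled by Klartag's bound [13] for the Kannan–Lovász–Simonovits constant. The derivative of the score in each gap is, up to a small error, the sum of a forward and a backward martingale. This step uses a zero-diagonal condition analogous to that of [10, Theorem 3.1]. We also use Le Cam's idea [14] of sampling from a conditional law at a preliminary estimate.

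The results are stated in Section 2 and proved in Section 3.

## 2 Inference on $H$ from the ranks

The ranks ignore scale, so we may choose a convenient normalization. Let
$$f_H(\lambda)=C_H(1-\cos\lambda)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H},\qquad |\lambda|\le\pi,$$
where $C_H$ is determined by $\int\log f_H=0$. An integral without limits is taken over $[-\pi,\pi]$ against $d\lambda/2\pi$. Put
$$\psi=\partial_H\log f_H,\qquad I(H)=\frac12\int\psi^2 .$$
Write $T(\varphi)$ for the $n\times n$ matrix with entries $\int e^{i(j-k)\lambda}\varphi(\lambda)$, and let $\Gamma=\Gamma_H=T(f_H)$.

A deterministic multiple $(X_j)_{j=0}^n$ of $(B_{j/n})_{j=0}^n$ has increment vector $\xi=(X_j-X_{j-1})_{j=1}^n\sim N(0,\Gamma)$. Its rank vector is $R$. Let $\mathfrak H$ be $\mathbb R^n$ with the inner product
$$\langle u,v\rangle=u^\top\Gamma^{-1}v$$
and norm $\|\cdot\|$, so that $\xi$ is standard Gaussian in $\mathfrak H$. Adjoints, gradients and operator norms on $\mathfrak H$ refer to this inner product. The Euclidean norm is $|\cdot|$.

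The log-likelihood $\ell(H)$ of $\xi$ has derivative
$$S=\tfrac12\big(\langle\mathsf S\xi,\xi\rangle-\operatorname{tr}\mathsf S\big),\qquad \mathsf S=(\partial_H\Gamma)\Gamma^{-1}.$$
The operator $\mathsf S$ is self-adjoint. The conditional law of $\xi$ given $R=r$ is denoted by $\mu_{H,r}$. It is a Gaussian law restricted to a convex cone. A bar denotes conditioning on $R$, as in $\bar E$, $\overline{\operatorname{Var}}$ and $\bar\xi=\bar E\xi$.

Fix $\Theta=[H_-,H_+]\subset(0,1)$. Estimates are asserted for large $n$, uniformly in $H\in\Theta$ unless $H$ is declared fixed. We use the following conventions.

- $a\lesssim b$ means $a\le(\log n)^Cb$ for some constant $C$.
- An event is *negligible* if its probability is $O(n^{-M})$ for every $M$. Its complement holds *with overwhelming probability* (w.o.p.).
- $U\prec b$ means that $|U|\lesssim b$ w.o.p.

The basic estimate is the following.

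**Proposition 2.1.** *We have $\bar E\|\xi-\bar\xi\|^2\prec n^H$ and $\overline{\operatorname{Var}}(S)\prec n^H$.*

Without conditioning, both quantities have order $n$.

Let $J_n(H)$ be the efficient Fisher information for $H$ in the sample $(\sigma B_{j/n})_{j\le n}$ with $\sigma>0$ unknown. Let $J_n^R(H)$ be the Fisher information of $R$. Our main result compares the two.

**Theorem 2.2.** *There is a constant $C$ such that, for all large $n$ and all $H\in\Theta$,*
$$\frac{n^H}{(\log n)^C}\le J_n(H)-J_n^R(H)\le n^H(\log n)^C. \tag{2.1}$$
*Moreover $|J_n(H)-nI(H)|\lesssim\sqrt n$. In particular, $J_n^R(H)/n\to I(H)$.*

The Gaussian sample itself can be regenerated from its ranks, without knowledge of $H$.

**Theorem 2.3.** *There is a $\Theta$-valued estimator $\widetilde H$, depending only on $R$ and independent randomization, such that $\widetilde H-H\prec n^{-1/2}$. If $\xi^*$ is then drawn from $\mu_{\widetilde H,R}$, we have*
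$$\big\|\operatorname{Law}(\xi^*)-N(0,\Gamma_H)\big\|_{TV}\lesssim n^{-(1-H)/2}. \tag{2.2}$$

Since $R$ is a function of $\xi/|\xi|$, the experiments generated by $R$, by $\xi/|\xi|$ and by $\xi$ are asymptotically equivalent over $\Theta$ in Le Cam's sense. Any scale-invariant procedure designed for linear $G$ can therefore be applied to $\xi^*$ and keeps its limit law.

Efficient estimation needs no randomization. Let $\ell^R(H)=\log P_H[R=r]$, evaluated at the observed ranks, and let $\widehat H^R_n$ maximize $\ell^R$ over $\Theta$.

**Theorem 2.4.** *For each fixed $H$ in the interior of $\Theta$,*
$$\sqrt n\,(\widehat H_n^R-H)=\frac{S}{\sqrt n\,I(H)}+o_P(1)\ \xrightarrow{d}\ N\big(0,I(H)^{-1}\big).$$

The variance $I(H)^{-1}$ is the efficiency bound already in the submodel $G(x)=\sigma x$; see [5]. The limit also persists in the presence of a drift.

**Corollary 2.5.** *Let $Y_j=G(Z_{j/n})$, where the law of the process $Z$ is absolutely continuous with respect to that of $B$. Then, for $H$ as in Theorem 2.4, $\sqrt n(\widehat H_n^R-H)\xrightarrow{d}N(0,I(H)^{-1})$.*

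By Girsanov's theorem [16], this applies to $dZ=a(Z)\,dt+dB$, $Z_0=0$, with $a$ bounded and Lipschitz. It thus covers fractional diffusions whose Lamperti transform has such a drift.

We turn to the second order. Let $n=2m$. For $b:[0,1]\to\mathbb R$ smooth on $(0,1)$, put
$$\widehat H_m^{(b)}=0\vee\big\{\widehat H_m^{(2)}-m^{-1}b(\widehat H_m^{(2)})\big\}\wedge1,$$
regarded as a function of the increment vector. Theorems 2.2 and 2.3 of [15] give $v_H>0$ and an odd cubic polynomial $q$ such that the law of $\sqrt m(\widehat H_m^{(b)}(\xi)-H)$ is within $o(m^{-1/2})$, in total variation, of the signed density
$$p_m^{(b)}(z)=\Big\{1+m^{-1/2}\Big(q(z)-\frac{b(H)}{v_H}z\Big)\Big\}\phi(z;0,v_H). \tag{2.3}$$
Here $\phi(\cdot\,;0,v)$ is the $N(0,v)$ density.

**Theorem 2.6.** *Fix $H\in\Theta$ with $H<1/2$, and let $\xi^*$ be as in Theorem 2.3. For every strictly increasing $G$,*
$$\sup_{z\in\mathbb R}\Big|P\big[\sqrt m\big(\widehat H_m^{(b)}(\xi^*)-H\big)\le z\big]-\int_{-\infty}^zp_m^{(b)}(x)\,dx\Big|=o(m^{-1/2}).$$
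*The left-hand side does not depend on $G$.*

In particular, the median correction $b^{**}$ of [15] gives an estimator that is second-order median unbiased throughout the model (1.1) with $H<1/2$.

**Remark 2.7.** For $H>1/2$, ranking has a cost larger than $n^{-1/2}$. Let $\pi$ be a smooth probability density with finite Fisher information and compact support in $[H_0,1)$, where $H_0>1/2$. For any rank estimator $\widehat H$, integration by parts gives
$$1=\int_0^1\sum_r(\widehat H(r)-H)\,\partial_H\big(\pi(H)P_H[R=r]\big)\,dH.$$
The Cauchy–Schwarz inequality, used as in the van Trees bound, and Theorem 2.2 yield
$$\int_0^1 nI\,E_H(\widehat H-H)^2\,\pi\,dH\ge\frac n{\int_0^1(J_n^R/I)\,\pi\,dH+O(1)}\ge1+\frac{n^{H_0-1}}{(\log n)^C}.$$

## 3 Proof

Put $L=\log n$ and $f=f_H$. The random variables to which we apply $\prec$ have moments of every order that grow at most polynomially in $n$. For a power $b$ of $n$, the bound $U\prec b$ therefore implies
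$$E|U|^p\lesssim b^p,\qquad \bar E|U|^p\prec b^p$$
for each fixed $p$. This follows from the Cauchy–Schwarz and Markov inequalities on the exceptional event, and will be used without comment.

### 3.1 Preliminary lemmas

Separating the term $k=0$ in $f$ shows that $\psi(\lambda)+2\log|\lambda|$ is even and Lipschitz, and that
$$f\asymp|\lambda|^{1-2H},\qquad|\partial_H^rf|\le Cf\,(1+|\log|\lambda||)^r\ \ (r\le3),\qquad|\psi(\lambda)-\psi(\mu)|\le C\big|\log|\lambda/\mu|\big|. \tag{3.1}$$
The Fourier coefficients of $\psi$ satisfy $|\psi_l|\le C/|l|$ for $l\ne0$. Our normalization gives $\psi_0=0$.

For $u\in\ell^1(\mathbb Z)$, let $\hat u$ be its Fourier series and $\mathsf Pu$ its restriction to $\{1,\dots,n\}$. Put
$$[u]^2=\int|\hat u|^2/f .$$
Vectors in $\mathbb R^n$ are extended by zero. For an interval $\mathcal I\subset\mathbb Z$, write $u(\mathcal I)=\sum_{j\in\mathcal I}u_j$.

**Lemma 3.1.**

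**(a)** *For $u,\kappa\in\ell^1(\mathbb Z)$,*
$$\|\mathsf P(\kappa*u)\|\le|\kappa|_{\ell^1}[u],\qquad [u]^2\le C\sum_{l\ge1}l^{-2-2H}\sum_{|\mathcal I|=l}u(\mathcal I)^2.$$

**(b)** *For $v\in\mathbb R^n$, we have $|v|^2\le Cn\,v^\top\Gamma v$ and $|v^\top(\partial_H^r\Gamma)v|\lesssim v^\top\Gamma v$ for $r\le3$. In particular $\|\mathsf S\|\lesssim1$.*

**(c)** *$\mathsf S=T(\psi)+\Delta$ with $\|\Delta\|_{HS}\lesssim1$.*

**(d)** *$|\operatorname{tr}\mathsf S|\lesssim\sqrt n$ and $|\operatorname{Var}S-nI(H)|\lesssim\sqrt n$.*

*Proof.* (a) Parseval's identity and the Cauchy–Schwarz inequality give $|v^\top\mathsf Pu|\le(v^\top\Gamma v)^{1/2}[u]$. Hence $\|\mathsf Pu\|\le[u]$, and the first bound follows from $|\hat\kappa|\le|\kappa|_{\ell^1}$. Next,
$$\sum_{|\mathcal I|=l}u(\mathcal I)^2=\int|\hat u|^2\,\frac{\sin^2(l\lambda/2)}{\sin^2(\lambda/2)} .$$
The ratio is at least $(2l/\pi)^2$ for $l\le\pi/|\lambda|$. Since $\sum_{l\le\pi/|\lambda|}l^{-2H}\ge c|\lambda|^{2H-1}$, the second bound follows from (3.1).

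(b) Since $|\hat v|^2\le n|v|^2$, the set $|\lambda|\le1/n$ carries at most a fraction $1/\pi$ of $\int|\hat v|^2$. Outside it, $f\ge c/n$. This proves the first bound and gives $\sup|\hat v|^2\le Cn^2v^\top\Gamma v$. Now split $\int|\hat v|^2|\partial_H^rf|$ at $|\lambda|=n^{-1/(1-H_+)}$. On the outer part $|\partial_H^rf|\lesssim f$. On the inner part, the integral of $|\partial_H^rf|$ is $\lesssim n^{-2}$.

(c) Regard $\mathsf P$ as taking the Fourier coefficients $1,\dots,n$ of a function, and put $\mathsf D=\mathsf P^*\mathsf P$. The map $W=\Gamma^{-1/2}\mathsf Pf^{1/2}$ from $L^2$ to Euclidean space satisfies $WW^*=\mathrm{Id}$. By Fubini's theorem,
$$\Gamma^{-1/2}\Delta\Gamma^{1/2}=\Gamma^{-1/2}\big(T(\psi f)-T(\psi)T(f)\big)\Gamma^{-1/2}=W\,f^{-1/2}(\mathsf D\psi-\psi\mathsf D)f^{1/2}\,W^*.$$
The Dirichlet kernel of $\mathsf D$ is bounded by $C\min(n,\big||\lambda|-|\mu|\big|^{-1})$. Use (3.1), reduce by symmetry to $0<\mu<\lambda$, and put $\mu=t\lambda$. We obtain
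$$\|\Delta\|_{HS}^2\le C\int_0^1\frac{t^{-|1-2H|}\log^2t}{(1-t)^2}\,dt\int_0^\pi\min(n^2,\lambda^{-2})\,\lambda\,d\lambda\le CL .$$

(d) We have $\operatorname{tr}T(\psi)=0$ and
$$\operatorname{tr}T(\psi)^2=\sum_l(n-|l|)_+\psi_l^2=2nI(H)+O(L).$$
Also $\operatorname{Var}S=\frac12\operatorname{tr}\mathsf S^2$. Both claims follow from (c) and $\|\mathsf S\|_{HS}\lesssim\sqrt n$. ∎

We need three facts about log-concave measures. Let $\mu$ be the standard Gaussian law of a Euclidean space of dimension $n$, conditioned on an open convex set. Write $y$ for the centered vector under $\mu$ and $\Sigma$ for its covariance operator.

**(L1)** The Brascamp–Lieb inequality [4] states that $\operatorname{Var}_\mu\varphi\le E_\mu\|\nabla\varphi\|^2$. In particular $\Sigma\le\mathrm{Id}$.

**(L2)** Polynomials $p$ of degree at most two satisfy $\|p\|_{L^q(\mu)}\le Cq^2\|p\|_{L^2(\mu)}$ for $q\ge2$, with $C$ universal [6]. We also use the classical fact that the standard deviation of a positive log-concave random variable is at most its mean.

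**(L3)** For every operator $M$,
$$\operatorname{Var}_\mu\langle My,y\rangle\le CL\,E_\mu\|My\|^2. \tag{3.2}$$
Indeed, every isotropic log-concave law in dimension $n$ has Poincaré constant at most $CL$ [13, Theorem 1.2 and (1.4)]. Applied to $\Sigma^{-1/2}y$, this bounds the variance by $4CL\|\Sigma^{1/2}M\Sigma^{1/2}\|_{HS}^2$. By (L1), the squared norm is at most $\|M\Sigma^{1/2}\|_{HS}^2=E_\mu\|My\|^2$.

Unlike a direct application of (L1), the bound (3.2) requires no control of $M^*$.

### 3.2 Gaps and level crossings

Let $g_k=X_{(k)}-X_{(k-1)}$, $k=1,\dots,n$, be the gaps between the order statistics. For a level $x$, define $z(x)\in\{0,\pm1\}^n$ by
$$z(x)_j=1_{\{X_j>x\}}-1_{\{X_{j-1}>x\}} .$$
Let $z_k$ be its value when $x$ lies in the $k$th gap. Let $N_k\ge1$ be the number of nonzero entries of $z_k$, that is, the number of steps crossing this gap. The vectors $z_k$ are functions of $R$ and form a basis, and
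$$\xi=\sum_kg_kz_k .$$
Given $R$, the vector $g$ has density proportional to $\exp(-\frac12\|\sum_kg_kz_k\|^2)$ on $(0,\infty)^n$.

By Gaussian tail bounds, w.o.p.
$$|X_j-X_i|\le L|j-i|^H\quad\text{for all }i,j. \tag{3.3}$$
On this event, $g_k\le L$ and $\sum_kg_k\le Ln^H$.

The first lemma says that a gap which is crossed often must be short.

**Lemma 3.2.** $\max_kg_kN_k\prec1$.

*Proof.* Let $p=\lceil L^{2/H}\rceil$ and $\mathcal F_j=\sigma(X_0,\dots,X_j)$. For $j\ge p$, the law of $X_j$ given $\mathcal F_{j-p}$ is $N(\nu_j,s_j^2)$. The moving average representation of $B$ gives $s_j\ge cp^H\ge cL^2$. Moreover, w.o.p. $|X_j-\nu_j|\le Ls_j$ for all $j\ge p$.

Fix $x\in\mathbb R$ and $0<\delta\le L$. On the $\mathcal F_{j-p}$-measurable event $\mathcal C_j=\{|x-\nu_j|\le L+Ls_j\}$, the conditional density of $X_j$ varies by a bounded factor over $[x-L,x+L]$. Put
$$a_j=1_{\mathcal C_j}1_{\{|X_j-x|\le L\}},\qquad b_j=1_{\{X_j\in[x,x+\delta]\}}.$$
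Then $E[b_j|\mathcal F_{j-p}]\ge\varepsilon E[a_j|\mathcal F_{j-p}]$ with $\varepsilon=c\delta/L\le1$.

Along each residue class modulo $p$, the products of $(1-b_j)(1+\varepsilon a_j)$ therefore form a nonnegative supermartingale. The probability that all $b_j$ vanish while $\sum a_j>2L^2/\varepsilon$ in a given class is at most $e^{-L^2}$.

Take a union bound over the classes and over the intervals $[x,x+\delta]$ with endpoints in $n^{-2}\mathbb Z\cap[-n^2,n^2]$. W.o.p., each such interval that contains no $X_j$ satisfies
$$\#\{j:|X_j-x|\le L\}\le p+2pL^2/\varepsilon\lesssim1/\delta.$$
Under (3.3), a gap with $g_k\ge1/n$ contains in its interior such an interval with $\delta\ge g_k/2$, and every step crossing the gap ends within $L$ of $x$. Hence $g_kN_k\lesssim1$. If $g_k<1/n$, then $g_kN_k\le1$. ∎

Define a random operator from Euclidean $\mathbb R^n$ to $\mathfrak H$ by
$$\mathsf Zh=\sum_kh_kg_kz_k,\qquad\text{so that}\qquad \mathsf Z^*v=\big(g_k\langle z_k,v\rangle\big)_k .$$

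**Lemma 3.3.** *We have $\|z_k\|^2\le[z_k]^2\le CN_k$, $\|\mathsf Z\|\prec1$ and $\|\mathsf Z\|_{HS}^2\prec n^H$.*

*Proof.* The sum $z_k(\mathcal I)$ telescopes, so it lies in $\{0,\pm1\}$. It is nonzero for at most $lN_k$ intervals of length $l$. Lemma 3.1(a) gives the first claim.

For a fixed $\mathcal I$, the nonzero numbers $z_k(\mathcal I)$ all have the same sign. Under (3.3), for $|\mathcal I|=l$,
$$\sum_kg_k|z_k(\mathcal I)|=|\xi(\mathcal I)|\le Ll^H .$$
The Cauchy–Schwarz inequality gives $(\mathsf Zh)(\mathcal I)^2\le Ll^H\sum_kh_k^2g_k|z_k(\mathcal I)|$. Hence
$$\|\mathsf Zh\|^2\le CL\sum_{l\ge1}l^{-1-H}\sum_kh_k^2g_kN_k ,$$
and Lemma 3.2 proves the second claim. Finally, $\|\mathsf Z\|_{HS}^2\le C\sum_kg_k^2N_k\prec n^H$. ∎

**Lemma 3.4.** *Let $K$ be a deterministic, strictly lower or strictly upper triangular matrix with bounded entries. W.o.p.,*
$$|\langle Kz_k,\xi\rangle|\lesssim1+\|Kz_k\|\qquad\text{for all }k.$$

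*Proof.* Suppose first that $K$ is lower triangular. Write $\Gamma=\Phi\Phi^\top$ with $\Phi$ lower triangular. The coordinates of $\eta=\Phi^{-1}\xi$ are the standardized innovations. For a deterministic level $x$,
$$M(x):=\langle Kz(x),\xi\rangle=\sum_j\big(\Phi^{-1}Kz(x)\big)_j\,\eta_j .$$
The coefficient of $\eta_j$ is $\mathcal F_{j-1}$-measurable, because $\Phi^{-1}K$ is strictly lower triangular. The squares of the coefficients sum to $\|Kz(x)\|^2$. The exponential martingale gives, for each real $t$,
$$P\big[tM(x)>\tfrac12t^2\|Kz(x)\|^2+L^2\big]\le e^{-L^2}.$$

Take a union bound over $t=\pm2^{-i}$, $0\le i\le n$, and over $x\in e^{-L^2/2}\mathbb Z\cap[-n^2,n^2]$. Choosing $|t|$ comparable to $(1+\|Kz(x)\|)^{-1}$ proves the inequality at every grid point. Every gap contains a grid point w.o.p., since $P[\min_kg_k\le\varepsilon]\le Cn^2\varepsilon$.

For upper triangular $K$, apply this result to the path $(X_n-X_{n-j})_j$. It has the same law, its increments and crossing vectors are the original ones read backwards, and reversal of coordinates is an isometry of $\mathfrak H$. ∎

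Since $\psi_0=0$, the matrix $T(\psi)$ is the sum of two strictly triangular Toeplitz matrices. By Lemmas 3.1(a) and 3.3, each maps $z_k$ to a vector of norm at most $CL\sqrt{N_k}$. Therefore
$$\max_k\frac{|\langle T(\psi)z_k,\xi\rangle|}{\sqrt{N_k}}\prec1. \tag{3.4}$$

### 3.3 Proof of Proposition 2.1

Condition on $R$ and write $\partial_k=\partial/\partial g_k$. If a polynomial $\varphi(g)$ vanishes on $\{g_k=0\}$, integration by parts gives $\bar E[\varphi\langle z_k,\xi\rangle]=\bar E\,\partial_k\varphi$. In particular,
$$\bar E[g_k\langle z_k,\xi\rangle]=1,\qquad\bar E\|\xi\|^2=n. \tag{3.5}$$
For polynomials $v_k(g)$ divisible by $g_k$, put $D(v)=\sum_k\big(v_k\langle z_k,\xi\rangle-\partial_kv_k\big)$. Then, for every polynomial $\varphi$,
$$\bar E[D(v)\varphi]=\bar E\sum_kv_k\partial_k\varphi,\qquad\bar E\,D(v)^2=\bar E\Big[\Big\|\sum_kv_kz_k\Big\|^2+\sum_{k,l}\partial_kv_l\,\partial_lv_k\Big]. \tag{3.6}$$
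For the second identity, take $\varphi=D(v)$ in the first and integrate by parts again. No boundary term appears, because $v_l\,\partial_lv_k$ is divisible by $g_k$.

Let $\bar{\mathsf Z}=\bar E\,\mathsf Z$, which is $\mathsf Z$ with $g_k$ replaced by $\bar g_k$. Let $\Sigma$ be the conditional covariance operator of $\xi$, and put $y=\xi-\bar\xi$.

**Lemma 3.5.** *We have $\operatorname{tr}\Sigma\prec n^H$. If $A$ is deterministic and self-adjoint with $\|A\|\lesssim1$, then w.o.p.*
$$\overline{\operatorname{Var}}\langle A\xi,\xi\rangle\lesssim n^H+\sum_k\bar g_k^2\langle Az_k,\bar\xi\rangle^2. \tag{3.7}$$

*Proof.* By Section 3.2, outside a negligible set of values of $R$,
$$\bar E\|\mathsf Z\|^2\lesssim1,\qquad\|\bar{\mathsf Z}\|\lesssim1,\qquad\max_k\bar g_kN_k\lesssim1,\qquad\sum_k\bar g_k\lesssim n^H. \tag{3.8}$$
We work with such a value.

*Step 1: linear functions of the gaps.* Put $w_k=\langle z_k,\bar\xi\rangle$. We claim that, for all $h\in\mathbb R^n$,
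$$\overline{\operatorname{Var}}\Big(\sum_kh_kw_kg_k\Big)\lesssim|h|^2. \tag{3.9}$$
Define $M$ by $Mz_k=h_kz_k$, so that $M\xi=\mathsf Zh$. For $v_k=h_kg_k$ we have $D(v)=\langle M\xi,\xi\rangle-\sum_kh_k$. Thus (3.6) gives
$$\overline{\operatorname{Var}}\langle M\xi,\xi\rangle=\bar E\|\mathsf Zh\|^2+|h|^2\lesssim|h|^2 .$$
On the other hand,
$$\langle M\xi,\xi\rangle=\sum_kh_kw_kg_k+\langle\bar{\mathsf Z}h,y\rangle+\langle My,y\rangle .$$
By (L1), the second term has conditional variance at most $\|\bar{\mathsf Z}h\|^2\lesssim|h|^2$. By (3.2), the third has conditional variance $\lesssim\bar E\|(\mathsf Z-\bar{\mathsf Z})h\|^2\lesssim|h|^2$. This proves (3.9).

*Step 2: the covariance operator.* By (3.5), (L1) and (L2),
$$|1-\bar g_kw_k|=\big|\overline{\operatorname{Cov}}(g_k,\langle z_k,\xi\rangle)\big|\le\bar g_k\|z_k\| .$$
Call $k$ *good* if $\bar g_k\|z_k\|\le1/2$, and *bad* otherwise. For good $k$ we have $\bar g_kw_k\ge1/2$.

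Suppose that $u\in\mathfrak H$ is orthogonal to every bad $z_k$. Apply (3.9) with $h_k=\langle u,z_k\rangle/w_k$ for good $k$ and $h_k=0$ for bad $k$. This gives
$$\langle\Sigma u,u\rangle\lesssim|\bar{\mathsf Z}^*u|^2. \tag{3.10}$$

The number of bad indices is at most $4\sum_k\bar g_k^2\|z_k\|^2\lesssim n^H$. For bad $k$, we have $1/4<C\bar g_k^2N_k\lesssim1/N_k$, so $N_k\lesssim1$. The union $\mathcal J\subset\{1,\dots,n\}$ of the supports of the bad $z_k$ therefore satisfies $|\mathcal J|\lesssim n^H$.

Let $\Pi_{\mathcal J}$ be the orthogonal projection of $\mathfrak H$ onto the vectors supported in $\mathcal J$. For any $u$, apply (3.10) to $u-\Pi_{\mathcal J}u$ and (L1) to $\Pi_{\mathcal J}u$. Since $\|\bar{\mathsf Z}\|\lesssim1$, we obtain
$$\langle\Sigma u,u\rangle\lesssim|\bar{\mathsf Z}^*u|^2+\|\Pi_{\mathcal J}u\|^2\qquad(u\in\mathfrak H). \tag{3.11}$$
Taking traces gives $\operatorname{tr}\Sigma\lesssim\sum_k\bar g_k^2\|z_k\|^2+|\mathcal J|\lesssim n^H$.

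*Step 3: quadratic forms.* Write
$$\langle A\xi,\xi\rangle=\langle A\bar\xi,\bar\xi\rangle+2\langle A\bar\xi,y\rangle+\langle Ay,y\rangle .$$
By (L1), the last term has conditional variance at most $4\|A\|^2\operatorname{tr}\Sigma\lesssim n^H$. For the linear term we use (3.11), and it remains to bound $\|\Pi_{\mathcal J}A\bar\xi\|$.

For a deterministic set $\mathcal J'$ of size $s\ge1$, Gaussian concentration gives
$$P\big[\|\Pi_{\mathcal J'}A\xi\|>\|A\|\sqrt s\,(1+L)\big]\le e^{-sL^2/2}.$$
There are at most $n^s$ such sets. Hence $\max_{\mathcal J'\ne\emptyset}|\mathcal J'|^{-1/2}\|\Pi_{\mathcal J'}A\xi\|\prec1$. Since $\mathcal J$ is a function of $R$, Jensen's inequality yields $\|\Pi_{\mathcal J}A\bar\xi\|^2\lesssim|\mathcal J|\lesssim n^H$ w.o.p. ∎

The bound on $\operatorname{tr}\Sigma$ is the first assertion of Proposition 2.1. For the second, take $A=\mathsf S=T(\psi)+\Delta$. Lemma 3.1(c) implies $\|\Delta^*\xi\|\prec1$. Together with (3.4) and (3.8), this gives w.o.p.
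$$\sum_k\bar g_k^2\langle\mathsf Sz_k,\bar\xi\rangle^2\lesssim\sum_k\bar g_k^2N_k+|\bar{\mathsf Z}^*\Delta^*\bar\xi|^2\lesssim n^H. \tag{3.12}$$
Now (3.7) completes the proof. ∎

### 3.4 Proof of Theorem 2.2

The score of $R$ is $\bar ES$. The score for the logarithm of the scale is $\|\xi\|^2-n$, which has variance $2n$ and covariance $\operatorname{tr}\mathsf S$ with $S$. Efficient information is unchanged by an $H$-dependent reparametrization of the scale. Consequently,
$$J_n^R=\operatorname{Var}S-E\,\overline{\operatorname{Var}}(S),\qquad J_n=\operatorname{Var}S-\frac{(\operatorname{tr}\mathsf S)^2}{2n}.$$
By Lemma 3.1(d) and Proposition 2.1, it remains only to prove
$$E\,\overline{\operatorname{Var}}(S)\gtrsim n^H. \tag{3.13}$$

*Step 1: a test variable orthogonal to the ranks.* Put
$$U_k=\partial_kS=\langle\mathsf Sz_k,\xi\rangle,\qquad Q=\sum_kg_k^2U_k^2,\qquad v_k=g_k^2U_k .$$
The computation (3.12) without bars gives $Q\prec n^H$. By (3.6), $\bar ED(v)=0$ and $E[D(v)S]=EQ$. Hence
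$$E\,\overline{\operatorname{Var}}(S)\ge\frac{(EQ)^2}{E\,D(v)^2}.$$

We have $\|\sum_kv_kz_k\|^2\le\|\mathsf Z\|^2Q$. Also $\partial_lv_k=2g_kU_k1_{\{k=l\}}+g_k^2\langle\mathsf Sz_k,z_l\rangle$, so that
$$\sum_{k,l}\partial_kv_l\,\partial_lv_k=\big\|2\operatorname{diag}(g_kU_k)+\mathsf Z^*\mathsf S\mathsf Z\big\|_{HS}^2\le8Q+2\|\mathsf S\|^2\|\mathsf Z\|^2\|\mathsf Z\|_{HS}^2 .$$
Thus $E\,D(v)^2\lesssim n^H$, and (3.13) will follow from $EQ\gtrsim n^H$.

*Step 2: reduction to an integral over levels.* Let $u(x)=\langle T(\psi)z(x),\xi\rangle$, let $u_k$ be its value on the $k$th gap, and put $Q_0=\sum_kg_k^2u_k^2$. Then
$$Q\ge\tfrac12Q_0-|\mathsf Z^*\Delta^*\xi|^2,$$
and the last term is $\prec1$. It suffices to bound $EQ_0$ from below. By the Cauchy–Schwarz inequality,
$$\Big(E\int_{\mathbb R}u(x)^2dx\Big)^2=\Big(E\sum_kg_ku_k^2\Big)^2\le EQ_0\cdot E\sum_ku_k^2. \tag{3.14}$$
Under (3.3), the $j$th step crosses at most $\#\{i:|X_i-X_j|\le L\}$ gaps. Therefore (3.4) gives
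$$E\sum_ku_k^2\lesssim E\sum_kN_k\lesssim n+\sum_{i\ne j}|i-j|^{-H}\lesssim n^{2-H}. \tag{3.15}$$

*Step 3: the integral is at least $n$, up to a logarithm.* Put $\alpha=T(\psi)\Gamma^{-1}\xi$, $\alpha_0=\alpha_{n+1}=0$ and $\beta_j=\alpha_j-\alpha_{j+1}$. Then $u(x)=\sum_{j=0}^n\beta_j1_{\{X_j>x\}}$ and $\sum_j\beta_j=0$. Plancherel's theorem gives
$$\int_{\mathbb R}u(x)^2dx\ge\frac1{2\pi}\int_L^{2L}\Big|\sum_j\beta_je^{i\omega X_j}\Big|^2\frac{d\omega}{\omega^2}.$$
For $j\ne k$ and $\zeta=X_j-X_k$,
$$E[\beta_j\beta_ke^{i\omega\zeta}]=\big(E[\beta_j\beta_k]-\omega^2E[\beta_j\zeta]\,E[\beta_k\zeta]\big)e^{-\omega^2E\zeta^2/2}.$$
For $\omega\in[L,2L]$ this is smaller than every power of $1/n$. Hence
$$E\int_{\mathbb R}u(x)^2dx\ge\frac cL\sum_jE\beta_j^2-o(1).$$

Since $E[\alpha\xi^\top]=T(\psi)$, we have $E[\beta_j\xi_{j-l}]=\psi_l-\psi_{l+1}$ for $0\le l<j<n$. These differences do not all vanish, because $\psi_0=0$ and $\psi\ne0$. By compactness of $\Theta$, we can choose a bounded $l=l(H)$ for which the difference is bounded away from zero. It follows that $\sum_jE\beta_j^2\ge cn$.

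Now (3.14) and (3.15) give $EQ_0\gtrsim n^2/n^{2-H}=n^H$. ∎

### 3.5 Proof of Theorem 2.3

We first show that $\mu_{H,R}$ changes slowly with $H$. Fix $\theta,\theta'$ with
$$\max(1/4,H_+/2)<\theta<\theta'<1/2 .$$

**Lemma 3.6.** *Under $P_H$, the following holds w.o.p., simultaneously for all $H'=H+\delta\in\Theta$ with $|\delta|\le n^{-\theta}$. With $s=|\delta|n^{H/2}+\delta^2\sqrt n$,*
$$\chi^2(\mu_{H',R}\,\|\,\mu_{H,R})\lesssim s^2,\qquad\big|\ell^R(H')-\ell^R(H)-\bar E[\ell(H')-\ell(H)]\big|\lesssim s^2 .$$

*Proof.* Integrating Lemma 3.1(b) shows that $\Gamma_{H'}=(1+o(1))\Gamma_H$ as quadratic forms. The same lemma then bounds the first three derivatives of $\Gamma^{-1}$ between $H$ and $H'$ by $(\log n)^C\Gamma_H^{-1}$, as forms. Taylor's formula gives
$$\Lambda:=\ell(H')-\ell(H)=\text{const}+\delta S+\langle A'\xi,\xi\rangle,\qquad\|A'\|\lesssim\delta^2 .$$
By (L1) and (3.5), the last term has conditional variance at most $4n\|A'\|^2$. On the event of Proposition 2.1, therefore, $\overline{\operatorname{Var}}(\Lambda)\lesssim s^2$ for all $H'$. By the choice of $\theta$, $s$ is bounded by a negative power of $n$.

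For $\delta\ne0$, put $k(t)=\log\bar E\exp\{t(\Lambda-\bar E\Lambda)\}$. For $0\le t\le2$, the matrix $(1-t)\Gamma_H^{-1}+t\Gamma_{H'}^{-1}$ is positive definite, so the tilted law is again a Gaussian law restricted to a convex cone. Applying (L2) to it gives $|k'''|\le C(k'')^{3/2}$. In other words, $(k'')^{-1/2}$ has bounded derivative.

Since $k''(0)\lesssim s^2$, we conclude that $k''\le4k''(0)$ on $[0,2]$. As $k(0)=k'(0)=0$, this gives $0\le k\lesssim s^2$ on $[0,2]$. The two quantities in the lemma equal $e^{k(2)-2k(1)}-1$ and $k(1)$, respectively. ∎

We record a consequence. Suppose that a $\Theta$-valued random variable $H'$ satisfies $|H'-H|\le n^{-\theta}$ w.o.p., and that $\xi^*$ is drawn from $\mu_{H',R}$. The Cauchy–Schwarz inequality gives, w.o.p., $\mu_{H',R}(\mathcal A)\le\{2\mu_{H,R}(\mathcal A)\}^{1/2}$ for all Borel sets $\mathcal A$. Hence
$$\text{an event that is negligible for }\xi\text{ is negligible for }\xi^*. \tag{3.16}$$
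No independence between $H'$ and $R$ is needed.

We also need the stochastic expansion of (1.2); compare [15, Proposition 2.1]. Compute $V_1,V_2$ from $X$, and let $\sigma_i^2$ be the expectation of a summand of $V_i$. Then $\sigma_1^2=2^{2H}\sigma_2^2$. Correlations of second differences are $O(|j|^{2H-4})$ at lag $j$, so each $V_i$ is a quadratic form of bounded operator norm on $\mathfrak H$. Thus $V_i/EV_i-1\prec n^{-1/2}$. Expanding the logarithm gives
$$\widehat H_m^{(2)}(\xi)-H-\frac F{2n\log2}\prec\frac1n,\qquad\text{where}\quad F:=\frac{2V_1}{\sigma_1^2}-\frac{V_2}{\sigma_2^2}\prec\sqrt n. \tag{3.17}$$

*An initial estimator.* Following [1, 18], consider the proportion of $j<n$ with $\xi_j\xi_{j+1}<0$. It is a function of $R$. Its mean is $\pi^{-1}\arccos(2^{2H-1}-1)$, whose derivative in $H$ does not vanish.

The indicator of $\{uv<0\}$ lies between two $\varepsilon^{-1}$-Lipschitz functions that differ only within distance $\varepsilon$ of the axes. Their expectations differ by $O(\varepsilon)$. The row sums of $\Gamma$ bound its largest eigenvalue by $Cn^H$, so the two corresponding averages are $C\varepsilon^{-1}n^{-(1-H)/2}$-Lipschitz on $\mathfrak H$.

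Take $\varepsilon=n^{-a_0}$ with $a_0=(1-H_+)/4$, and apply Gaussian concentration. Projecting the proportion onto the range of its mean over $\Theta$ and inverting gives an estimator with error $\prec n^{-a_0}$.

*Improving the rate.* Suppose that an estimator $H'$ has error $\prec n^{-a}$. Let $n'$ be the largest even integer not exceeding $\min(n,n^{a/\theta'})$. Then $|H'-H|\le(n')^{-\theta}$ w.o.p.

The ranks $R_{n'}$ of the first $n'+1$ observations are a function of $R_n$. Draw a vector from $\mu_{H',R_{n'}}$, evaluate (1.2) on it, and project the result onto $\Theta$. By (3.16) and (3.17) at sample size $n'$, the new estimator has error $\prec(n')^{-1/2}$.

The exponent $a$ has thus been replaced by $\min(1/2,a/(2\theta'))$. Since $2\theta'<1$, a finite number of repetitions, depending only on $\Theta$, produces $\widetilde H$ with $\widetilde H-H\prec n^{-1/2}$.

Lemma 3.6 now gives
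$$\|\mu_{\widetilde H,R}-\mu_{H,R}\|_{TV}\prec n^{-(1-H)/2}. \tag{3.18}$$
The laws of $\xi^*$ and $\xi$ are $E\mu_{\widetilde H,R}$ and $E\mu_{H,R}$, so (2.2) follows. ∎

### 3.6 Proof of Theorem 2.4 and Corollary 2.5

Let $\delta_n=n^{-1/2}L^{C_0}$. For $C_0$ large, the event $|\widetilde H-H'|\ge\delta_n/2$ is negligible under $P_{H'}$, uniformly in $H'\in\Theta$. If $|H'-H|\ge\delta_n$, a change of measure gives
$$P_H\big[\ell^R(H')\ge\ell^R(H)-1\big]\le P_H\big[|\widetilde H-H|\ge\delta_n/2\big]+e\,P_{H'}\big[|\widetilde H-H'|\ge\delta_n/2\big].$$
By (3.5), $|\partial_H\ell^R|=|\bar ES|\le n\|\mathsf S\|\lesssim n$ on $\Theta$, for every value of $R$. A union bound over a grid of mesh $n^{-2}$ therefore shows that $|\widehat H_n^R-H|\le\delta_n$ w.o.p.

The second derivative $\ell''(H)$ is a quadratic polynomial in $\xi$ with mean $-\operatorname{Var}S$ and variance $\lesssim n$. Lemma 3.1(d) gives $\ell''(H)+nI(H)\prec\sqrt n$. Within distance $\delta_n$ of $H$, Lemma 3.1(b) gives $|\ell'''|\lesssim n+\|\xi\|^2$. Combining these bounds with Lemma 3.6, we obtain
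$$\sup_{|\delta|\le\delta_n}\Big|\ell^R(H+\delta)-\ell^R(H)-\delta\,\bar ES+\tfrac12\delta^2nI(H)\Big|\prec n^{-1/2}+n^{H-1}.$$
The approximating parabola is maximized at $\delta_0=\bar ES/(nI(H))$. Since $S\prec\sqrt n$, we have $|\delta_0|\le\delta_n$ w.o.p. when $C_0$ is large. It follows that $n(\widehat H_n^R-H-\delta_0)^2\to0$ in probability.

By Proposition 2.1, $S-\bar ES=o_P(\sqrt n)$. Finally, $S/\sqrt n$ is a weighted sum of independent centered $\chi_1^2$ variables. Its variance tends to $I(H)$ and its largest weight tends to zero, so it converges in law to $N(0,I(H))$. This proves Theorem 2.4.

For the corollary, regard $S/\sqrt n$ as a double Wiener integral with respect to $B$. Its kernel has operator norm $\lesssim n^{-1/2}$. Fix a finite-dimensional subspace of the first chaos and compress the kernel to its orthogonal complement. The change has bounded rank, so it alters the integral by $o(1)$ in $L^2$. The compressed integral is independent of the chosen subspace.

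By approximation in $L^1$, it follows that
$$E\big[\rho\,\varphi(S/\sqrt n)\big]\to E[\rho]\int_{\mathbb R}\varphi(x)\,\phi(x;0,I(H))\,dx$$
for every integrable functional $\rho$ of $B$ and every bounded continuous $\varphi$. Take for $\rho$ the density of the law of $Z$. Since $o_P(1)$ terms remain $o_P(1)$ under an absolutely continuous change of law, the corollary follows. ∎

### 3.7 Proof of Theorem 2.6

Let $H<1/2$. We first show that the quadratic form $F$ of (3.17) is nearly a function of the ranks:
$$\overline{\operatorname{Var}}(F)\prec n^{1-2H(1-H)}. \tag{3.19}$$

With $e_j$ denoting the coordinate vectors, put
$$d_{1,j}=e_{2j+2}+e_{2j+1}-e_{2j}-e_{2j-1},\qquad d_{2,j}=e_{j+1}-e_j .$$
Then $F=\langle A\xi,\xi\rangle$, where
$$A=\Gamma\Big(\frac2{\sigma_1^2}\sum_{j=1}^{m-1}d_{1,j}d_{1,j}^\top-\frac1{\sigma_2^2}\sum_{j=1}^{n-1}d_{2,j}d_{2,j}^\top\Big)$$
is self-adjoint and $\|A\|\le C$.

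Define $A^\infty$ by the same formula on $\mathbb Z$, with both sums taken over $\mathbb Z$. The coordinates of each $d_{i,j}$ sum to zero, so
$$|A^\infty_{jk}|\le C(1+|j-k|)^{2H-3},\qquad A^\infty_{j+2,k+2}=A^\infty_{jk}.$$
The diagonal of $A^\infty$ vanishes. Indeed, a period contains one vector $d_{1,j}$ and two vectors $d_{2,j}$, so the trace per period is $2-2=0$. The reflection $k\mapsto1-k$ preserves both families up to sign and exchanges parities, so the two diagonal entries in a period are equal.

On $\{1,\dots,n\}^2$, the matrices $A$ and $A^\infty$ differ only in columns $1,2,n-1,n$. Each column of the difference has bounded $\ell^1$ norm, hence bounded norm in $\mathfrak H$. These columns contribute $\prec1$ to $\max_k|\langle Az_k,\xi\rangle|$.

Let $K$ be the strictly lower or the strictly upper triangular part of $(A^\infty_{jk})_{1\le j,k\le n}$. By periodicity,
$$Kz_k=\mathsf P\big(\kappa_0*z_k^{\rm even}+\kappa_1*z_k^{\rm odd}\big),\qquad|\kappa_0|_{\ell^1}+|\kappa_1|_{\ell^1}\le C,$$
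where the superscripts denote restriction to even and odd coordinates. If $u$ has at most $N$ nonzero entries, all equal to $\pm1$, then $|\hat u|\le N$ and $\int|\hat u|^2\le N$. Splitting the integral at $|\lambda|=1/N$ gives $[u]^2\le CN^{2-2H}$. Lemmas 3.1(a) and 3.4 therefore yield
$$\max_kN_k^{H-1}|\langle Az_k,\xi\rangle|\prec1 .$$
By (3.8) and Hölder's inequality, w.o.p.
$$\sum_k\bar g_k^2\langle Az_k,\bar\xi\rangle^2\lesssim\sum_k\bar g_kN_k^{1-2H}\le\Big(\sum_k\bar g_k\Big)^{2H}\Big(\sum_k\bar g_kN_k\Big)^{1-2H}\lesssim n^{2H^2+1-2H}.$$
The last exponent is at least $H$, so Lemma 3.5 proves (3.19).

Now put
$$\mathcal T=\sqrt m\big(\widehat H_m^{(b)}(\xi)-H\big),\qquad\mathcal T^*=\sqrt m\big(\widehat H_m^{(b)}(\xi^*)-H\big),\qquad\tau=\frac{\sqrt m\,\bar EF}{2n\log2}.$$
Applying (L2) with $q=L^2$, we deduce from (3.19) that $F-\bar EF\prec n^{1/2-H(1-H)}$. The modification by $b$ changes the estimator by $O(1/n)$ w.o.p. Thus (3.17) gives, for a suitable $C$,
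$$|\mathcal T-\tau|\le\varepsilon_n:=n^{-H(1-H)}L^C\qquad\text{w.o.p.}$$
The variable $\tau$ is a function of $R$, and the paths with increments $\xi$ and $\xi^*$ have the same ranks. By (3.16), $|\mathcal T^*-\tau|\le\varepsilon_n$ w.o.p. as well.

Outside a negligible event, the indicators of $\{\mathcal T\le z\}$ and $\{\mathcal T^*\le z\}$ therefore agree whenever $|\tau-z|>\varepsilon_n$. On the $R$-measurable event $|\tau-z|\le\varepsilon_n$, we compare the conditional laws by (3.18). For every $M$, uniformly in $z$,
$$\big|P[\mathcal T^*\le z]-P[\mathcal T\le z]\big|\lesssim n^{-(1-H)/2}\,P\big[|\mathcal T-z|\le2\varepsilon_n\big]+n^{-M}.$$
The densities (2.3) are bounded, so the probability on the right is $O(\varepsilon_n)+o(n^{-1/2})=O(\varepsilon_n)$. We conclude that
$$\sup_z\big|P[\mathcal T^*\le z]-P[\mathcal T\le z]\big|\lesssim n^{-\frac{1-H}2-H(1-H)}=n^{-\frac12-\frac{H(1-2H)}2}.$$
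For $H<1/2$ this bound is $o(n^{-1/2})$, and the theorem follows from (2.3). ∎
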